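# Few-Body Gates and Unanimous Equilibria in the Quantum Volunteer's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Quantum Volunteer's Dilemma with two-parameter strategies, entanglement can make it a Nash equilibrium for all $n$ players to volunteer. Hebdon and Koh showed that an entanglement angle of $\arcsin(1/\sqrt n)$ suffices for even $n$. Their gate is generated by an $n$-body interaction, and they left other resource states, including graph states, open. We consider all gates generated by interactions that involve at most $k$ qubits and commute with the classical moves. For each fixed $k$ and all sufficiently large $n$, we determine exactly how much entanglement is needed for a pure equilibrium in which everyone volunteers. The threshold is $\arccos 2^{(1-n)/2}$ for $k=2$ and $\pi/2^{k-1}$ for $k\ge3$. In the second case the Hebdon–Koh gate at that angle is the only optimal gate, up to inversion, a global phase and classical flips. We also show that $k$ of order $\log n$ is necessary and sufficient to bring the threshold down to $O(n^{-1/2})$. The main tool is a sharp result on the Boolean cube: if $P$ is a real polynomial of degree $d\ge2$ and $|\mathbb E\,e^{iP}|>\cos(\pi/2^d)$, then the total influence of $e^{iP}$ is bounded in terms of $d$ alone.

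## I. Introduction

Entanglement can change which outcomes of a game are stable. In the scheme of Eisert, Wilkens and Lewenstein [1], extended to many players by Benjamin and Hayden [2], a referee entangles the players' qubits, lets each player act locally, and undoes the entangling gate before measuring. The gate commutes with the classical moves, so the original game is contained in the quantum one. Equilibria often appear only above an entanglement threshold [3, 4], and the states that can reproduce a classical game have also been studied [5].

The Volunteer's Dilemma [6] describes a group that obtains a benefit if at least one member pays for it. Koh, Kumar and Goh [7] quantized the cost-sharing version of Weesie and Franzen [8]. They found equilibria in which every player volunteers with certainty, which we call *unanimous*. Their game has since been run on hardware [9].

The closest work to ours is that of Hebdon and Koh [10]. They introduced the gates $J^\gamma=\exp(-i\gamma Y^{\otimes n}/2)$ and showed that, for even $n$, a unanimous equilibrium survives down to $\gamma=\arcsin(1/\sqrt n)$. Large groups thus need very little entanglement. They set graph states and other resources aside, and asked whether their thresholds extend to more general input states.

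Their motivation was limited hardware, yet their gate is generated by an interaction among all $n$ qubits. In this paper we ask what remains of the saving if each interaction involves at most $k$ qubits and commutes with the classical moves. The couplings are arbitrary, and neither the gate nor the strategy profile has to be symmetric. As in Refs. [7, 10], the players use pure two-parameter strategies. Let $\Gamma_k(n)$ be the least entanglement angle at which such a gate admits a unanimous equilibrium. We prove that, for fixed $k$ and all sufficiently large $n$,

$$
\Gamma_2(n)=\arccos 2^{(1-n)/2},\qquad \Gamma_k(n)=\frac{\pi}{2^{k-1}}\quad(k\ge3).
$$

Two-body gates, which prepare weighted graph states, therefore need entanglement exponentially close to maximal. Three-body gates need the angle $\pi/4$, and each further body halves it.

For $k\ge3$ the upper bound combines the calculation of Ref. [10] with a known identity for parity phases [11–13]. The work lies in the lower bound, which concerns real polynomials modulo $2\pi$ on the Boolean cube, also called torus polynomials [14]. On a compact abelian group, a nonconstant polynomial phase is separated from the constants, because a derivative lowers the degree and at most doubles the distance [15, 16]. We borrow this doubling idea. It does not apply directly, since translation derivatives need not lower the degree of a torus polynomial, and nonconstant phases come arbitrarily close to $1$. We also borrow the combination of random subcubes and hypercontractivity used for local correction by Amireddy *et al.* [17].

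Section II describes the game. Section III introduces the gates and states three lemmas, which are proved in the appendices. Sections IV and V treat two-body and general $k$-body gates, and Sec. VI concludes.

## II. Game-Theoretic Formulation

### A. The Classical Game

Each of $n\ge2$ players volunteers or abstains. Let $T\subseteq[n]$ be the set of abstainers. Player $a$ receives the payoff $2-\ell_a(T)$, where the *loss* is

$$
\ell_a(T)=\begin{cases}1/(n-|T|),&a\notin T,\\ 0,&a\in T\ne[n],\\ 2,&T=[n].\end{cases}\tag{1}
$$

The losses always sum to at least $1$. A permutation-invariant distribution of outcomes therefore gives each player an expected loss of at least $1/n$. This value is attained when everyone volunteers.

### B. The Quantum Game

Let $X,Y,Z$ be the Pauli matrices. Put $Y_T=\prod_{j\in T}Y_j$ and $|T\rangle=Y_T|0\rangle^{\otimes n}$. Up to phases, these vectors form the computational basis. Each player $j$ chooses an operator $U_j$ from the family

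$$
U(\theta,\phi)=\cos\tfrac\theta2\,e^{i\phi Z}+i\sin\tfrac\theta2\,Y,\qquad(\theta,\phi)\in\Theta=[0,4\pi)\times[0,2\pi).
$$

Given a gate $J$, the final state is $J^\dagger\big(\bigotimes_jU_j\big)J|\emptyset\rangle$. It is measured in the basis $\{|T\rangle\}$, and losses are assigned by Eq. (1). The choice $J=J^\gamma$ gives the game of Ref. [10].

### C. Unanimous Nash Equilibria

A profile in $\Theta^n$ is a Nash equilibrium if no player can lower their expected loss by switching to another strategy in $\Theta$. It is *unanimous* if the outcome is $T=\emptyset$ with probability one. Equivalently, $\bigotimes_jU_j$ fixes $J|\emptyset\rangle$ up to a phase. Both families of equilibria in Refs. [7, 10] are unanimous.

Suppose that a unanimous profile has $U_a=\pm e^{i\phi Z}$ and that player $a$ switches to $U(\theta,\phi+\delta)$. Up to a phase, the final state is then $J^\dagger W_aJ|\emptyset\rangle$, where

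$$
W=\cos\tfrac\theta2\,(\cos\delta+i\sin\delta\,Z)+i\sin\tfrac\theta2\,(\cos\phi\,Y+\sin\phi\,X).\tag{2}
$$

## III. Generalized Entangling Gates

### A. Variable Interaction Order

A *$k$-body gate* is an operator

$$
J=e^{-iH},\qquad H=\sum_{|T|\le k}h_TY_T,\qquad h_T\in\mathbb R.
$$

For $k=n$ these are all the unitaries that commute with every $Y_j$. Up to local unitaries, the states $J|\emptyset\rangle$ are the weighted graph states when $k=2$, and weighted hypergraph states in general [18].

Across the cut between player $a$ and the others, $J|\emptyset\rangle$ has Schmidt coefficients $\cos(\gamma_a/2)$ and $\sin(\gamma_a/2)$ for a unique $\gamma_a\in[0,\pi/2]$. For $J^\gamma$, every $\gamma_a$ equals $\gamma$. We define $\Gamma_k(n)$ as the infimum of $\max_a\gamma_a$ over all $k$-body gates that admit a unanimous Nash equilibrium. Our lower bounds will hold for each $\gamma_a$ separately.

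### B. Key Definitions

Let $y$ be uniform on a cube $\{\pm1\}^N$ of any dimension. Write $\chi_S(y)=\prod_{j\in S}y_j$ and $\hat F(S)=\mathbb E[F\chi_S]$, and let $\|\cdot\|$ be the $L^2$ norm. A *phase of degree $d$* is a function $F=e^{iP}$, where $P$ is a real polynomial of degree at most $d$. The weights $|\hat F(S)|^2$ sum to one. We put

$$
\operatorname{Var}F=1-|\mathbb EF|^2,\qquad \operatorname{Inf}_jF=\sum_{S\ni j}|\hat F(S)|^2,\qquad I_r(F)=\sum_S|S|^r|\hat F(S)|^2.
$$

Thus $I_1(F)=\sum_j\operatorname{Inf}_jF$ is the total influence.

Let $\alpha_d=\pi/2^d$. We use the following known fact [11–13]:

$$
e^{\pm i\alpha_d\chi_S}\ \text{is a phase of degree }d\text{, for every }S.\tag{3}
$$

Indeed, with $b_j=(1-y_j)/2\in\{0,1\}$ we have $\chi_S=\sum_{T\subseteq S}(-2)^{|T|}\prod_{j\in T}b_j$. After multiplication by $\alpha_d$, the terms with $|T|>d$ lie in $2\pi\mathbb Z$.

### C. Deviations and Fourier Weight

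Fix a player $a$ and let $\bar a=[n]\setminus\{a\}$. Write $H=H'+Y_aH_a$, where $H'$ and $H_a$ do not involve $Y_a$. Replacing each $Y_j$ by a variable $y_j$ gives a phase of degree $k-1$,

$$
F_a(y)=e^{2iH_a(y)},\qquad y\in\{\pm1\}^{\bar a}.
$$

Write $\hat F_a(S)=c_S+is_S$ with $c_S,s_S$ real. For $V\in\{X_a,Z_a\}$, anticommutation with $Y_a$ gives $J^\dagger VJ=(\cos2H_a+iY_a\sin2H_a)V$. Hence

$$
\begin{aligned}
J^\dagger Z_aJ|\emptyset\rangle&=\sum_{S\subseteq\bar a}\big(c_S|S\rangle+is_S|S\cup\{a\}\rangle\big),\\
J^\dagger X_aJ|\emptyset\rangle&=\sum_{S\subseteq\bar a}\big(s_S|S\rangle-ic_S|S\cup\{a\}\rangle\big),
\end{aligned}\tag{4}
$$

while $J^\dagger Y_aJ|\emptyset\rangle=|\{a\}\rangle$. The Bloch vector of qubit $a$ in $J|\emptyset\rangle$ is therefore $(s_\emptyset,0,c_\emptyset)$, and

$$
\cos\gamma_a=|\mathbb EF_a|,\qquad\sin^2\gamma_a=\operatorname{Var}F_a.\tag{5}
$$

The expected losses of player $a$ in the two states of Eq. (4) are

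$$
\ell_Z=\sum_S\frac{c_S^2}{n-|S|}+2s_{\bar a}^2,\qquad \ell_X=\sum_S\frac{s_S^2}{n-|S|}+2c_{\bar a}^2.\tag{6}
$$

The next three lemmas are proved in Appendices A, B and C. The first says that a unanimous equilibrium needs Fourier weight at high levels. The other two limit this weight when $|\mathbb EF_a|$ is large.

**Lemma 1.** *If $J$ admits a unanimous Nash equilibrium and $\gamma_a<\pi/2$, then $\mathbb EF_a$ is real, $\ell_X\ge1/n$, $\ell_Z\ge1/n$, and $I_2(F_a)\ge n/10$.*

**Lemma 2.** *Let $F$ be a phase of degree $d$.*

*(a) If $\operatorname{Var}F\le8^{-4d}$, then $I_1(F)\le(3^d-1)\operatorname{Var}F$ and $I_2(F)\le9^d\operatorname{Var}F$.*

*(b) In all cases $I_2(F)\le C_d\,\big(I_1(F)+I_1(F)^2\big)$, where $C_d$ depends only on $d$.*

**Lemma 3.** *For each $d\ge2$ there is a constant $C'_d$ with the following property. If $F$ is a phase of degree $d$ and $|\mathbb EF|\ge\cos\alpha_d$, then either $I_1(F)\le C'_d$, or $F=c\,e^{\pm i\alpha_d\chi_S}$ with $|c|=1$ and $S\neq\emptyset$.*

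The functions in the second alternative have $|\mathbb EF|=\cos\alpha_d$ and $I_1(F)=|S|\sin^2\alpha_d$. By Eq. (3), the constant $\cos\alpha_d$ is therefore the exact cutoff for bounded total influence.

## IV. Unanimous Nash Equilibria for Two-Body Gates

We first give an equilibrium for a gate of Mølmer–Sørensen type [19], and then show that for large $n$ no two-body gate uses less entanglement.

**Theorem 1.** *For all sufficiently large $n$,*

$$\Gamma_2(n)=\arccos2^{(1-n)/2},$$

*and every two-body gate with a unanimous Nash equilibrium has $\gamma_a\ge\Gamma_2(n)$ for every player $a$.*

### A. Payoff for Strategy Profile $A^n$

Take $H=\frac\pi8\sum_{i<j}Y_iY_j$ and let every player use $A=(0,\pi/2)$, that is, the operator $iZ$. Since $Z^{\otimes n}$ commutes with $H$, the profile is unanimous and each payoff is $2-1/n$. Here

$$F_a=\prod_{j\ne a}\frac{1+iy_j}{\sqrt2},$$

so $\cos^2\gamma_a=2^{1-n}$.

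Every coefficient $\hat F_a(S)$ has squared modulus $2^{1-n}$. It is real for even $|S|$ and imaginary for odd $|S|$. The first state in Eq. (4) thus gives a uniformly random set of even size, and the second a uniformly random set of odd size. Both distributions are permutation invariant, so $\ell_Z,\ell_X\ge1/n$.

Now put $\phi=\pi/2$ in Eq. (2). The only outcome to which two terms contribute is $\emptyset$. One contribution is real and the other imaginary, so they do not interfere. The deviator's loss is

$$
\cos^2\tfrac\theta2\Big(\frac{\cos^2\delta}{n}+\ell_Z\sin^2\delta\Big)+\ell_X\sin^2\tfrac\theta2\ \ge\ \frac1n .
$$

Hence $A^n$ is a Nash equilibrium for every $n\geq2$.

### B. Lower Bound on Entanglement

Suppose that a two-body gate admits a unanimous equilibrium and that $\cos^2\gamma_a>2^{1-n}$. By Lemma 1, $\mathbb EF_a$ is real, so $F_a=\pm\prod_{j\ne a}(\cos t_j+iy_j\sin t_j)$ for some angles $t_j$. Let $q_j=\cos^2t_j$. Then $\prod_jq_j>2^{1-n}$, and the arithmetic mean $q$ of the $q_j$ exceeds $1/2$.

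Under the weights $|\hat F_a(S)|^2$, the number $\kappa=n-1-|S|$ is a sum of independent Bernoulli variables with means $q_j$. Lemma 1 and the inequality of arithmetic and geometric means give

$$
\frac2n\le\ell_X+\ell_Z=\int_0^1\prod_j(1-q_jx)\,dx+2\prod_j(1-q_j)\le\frac1{nq}+2^{2-n}.
$$

Therefore $q\le\frac12+O(n2^{-n})$.

Put $\epsilon_j=2q_j-1\in(-1,1]$, and let $e_m$ be the $m$th elementary symmetric polynomial in the $\epsilon_j$. We have shown that $0<e_1=O(n^22^{-n})$. On $(-1,1]$ we have $\log(1+\epsilon)\le\epsilon-\epsilon^2/4$, so $\prod_j(1+\epsilon_j)>1$ implies $\sum_j\epsilon_j^2<4e_1$. It follows that

$$
|e_m|\le\Big(\sum_j|\epsilon_j|\Big)^m\le(4ne_1)^{m/2}.
$$

We also have $e_2\le e_1^2/2$.

The coefficient $c_S$ vanishes for odd $|S|$, and $s_S$ vanishes for even $|S|$. Let $\ell$ be $\ell_Z$ if $n$ is odd and $\ell_X$ if $n$ is even. The last term of $\ell$ in Eq. (6) is then zero, and

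$$
\ell=\mathbb E\,\frac{\mathbb I[\kappa\text{ even}]}{1+\kappa}=\int_0^1\prod_j(1-2q_jx)\,dx=\frac1n\sum_{m=0}^{n-1}\frac{(-1)^me_m}{\binom{n-1}m}.
$$

The last step writes $1-2q_jx=(1-x)-\epsilon_jx$ and uses the beta integral. Thus

$$
n\ell\le1-\frac{e_1}{n-1}+O\big((ne_1)^{3/2}\big).
$$

For large $n$ this is less than $1$, contradicting Lemma 1. Theorem 1 follows. ∎

## V. Unanimous Nash Equilibria for $k$-Body Gates

For $k\ge3$ the threshold is eventually independent of the number of players.

**Theorem 2.** *For each $k\ge3$ there is an $n_0(k)$ such that the following holds for $n\ge n_0(k)$. Every $k$-body gate with a unanimous Nash equilibrium has $\gamma_a\ge\pi/2^{k-1}$ for every player $a$, and*

$$\Gamma_k(n)=\frac{\pi}{2^{k-1}}.$$

*Every gate that attains this value has the form $e^{i\lambda}Y_TJ^{\pm\gamma}$, with $\gamma=\pi/2^{k-1}$, $\lambda\in\mathbb R$ and $T\subseteq[n]$.*

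The next bounds also apply when $k$ grows with $n$.

**Theorem 3.** *For all $2\le k\le n$,*

$$
\max\Big\{64^{1-k},\frac1{\sqrt{2n}}\Big\}\le\sin\Gamma_k(n)\le\max\Big\{\pi2^{1-k},\frac4{\sqrt{3n}}\Big\}.
$$

In particular, $\Gamma_k(n)=O(n^{-1/2})$ requires $k\ge\frac1{12}\log_2n-O(1)$, and it holds once $k\ge\frac12\log_2n$.

### A. Payoff for Strategy Profile $B^n$

Take the gate $J^\gamma$ and let every player use $B=(0,\phi_n)$, where $\phi_n=\pi\lfloor n/2\rfloor/n$. For even $n$ this is the strategy $A$. The calculation below is that of Ref. [10], with the phase chosen to cover odd $n$ as well.

The shared state is a combination of $|0\rangle^{\otimes n}$ and $|1\rangle^{\otimes n}$, and the profile multiplies both by $(-1)^{\lfloor n/2\rfloor}$. It is therefore unanimous. The only coefficients of $F_a=e^{i\gamma\chi_{\bar a}}$ that can be nonzero are $c_\emptyset=\cos\gamma$ and $s_{\bar a}=\sin\gamma$. By Eqs. (2) and (4), a deviation produces the state

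$$
\begin{aligned}
&\cos\tfrac\theta2\,\big[(\cos\delta+i\sin\delta\cos\gamma)|\emptyset\rangle-\sin\delta\sin\gamma\,|[n]\rangle\big]\\
&\quad+\sin\tfrac\theta2\,\big[(i\cos\phi_n+\sin\phi_n\cos\gamma)|\{a\}\rangle+i\sin\phi_n\sin\gamma\,|\bar a\rangle\big].
\end{aligned}
$$

The deviator's loss is

$$
\cos^2\tfrac\theta2\Big[\frac1n+\Big(2-\frac1n\Big)\sin^2\delta\sin^2\gamma\Big]+\sin^2\tfrac\theta2\,\sin^2\phi_n\sin^2\gamma .
$$

Since $\sin^2\phi_n\ge3/4$, the profile $B^n$ is a Nash equilibrium whenever

$$\sin\gamma\ge\frac2{\sqrt{3n}}.\tag{7}$$

For $\gamma=\alpha_{k-1}$ we have $J^\gamma=\exp(-i\alpha_kY^{\otimes n})$, which is a $k$-body gate by Eq. (3). This gives the upper bound in Theorem 2 as soon as Eq. (7) holds.

For the upper bound in Theorem 3, take the largest $m\in\{2,\dots,k\}$ such that $\gamma=\alpha_{m-1}$ satisfies Eq. (7). The value $m=2$ always does. If $m=k$, then $\sin\gamma\le\pi2^{1-k}$. Otherwise $\sin\gamma\le2\sin\alpha_m<4/\sqrt{3n}$.

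### B. Lower Bound on Entanglement for Fixed $k$

Let $d=k-1\ge2$ and $\alpha=\alpha_d$. Suppose that $J$ admits a unanimous equilibrium and that $\gamma_a\le\alpha$. Then $|\mathbb EF_a|\ge\cos\alpha$ by Eq. (5), and $I_2(F_a)\ge n/10$ by Lemma 1. For large $n$, Lemma 2(b) forces $I_1(F_a)>C'_d$. Lemma 3 now gives

$$F_a=c\,e^{\pm i\alpha\chi_S},\qquad S\ne\emptyset.$$

In particular $\gamma_a=\alpha$, which proves the lower bound.

We next identify the optimal gates. Since $\mathbb EF_a$ is real, $c=\pm1$. If $S\ne\bar a$, Eq. (6) gives $\ell_Z=\cos^2\alpha/n<1/n$, contrary to Lemma 1. So if all the $\gamma_a$ equal $\alpha$, there are signs $\tau_a$ such that

$$e^{2iH_a}=\pm\exp(i\tau_a\alpha\chi_{\bar a})\qquad\text{for every }a.$$

For $b\ne a$, divide the value at $y_b=1$ by the value at $y_b=-1$. On the left this gives $\exp(4i\,\partial_a\partial_bH)$, which is symmetric in $a$ and $b$. On the right it gives $\exp(2i\tau_a\alpha\chi_{[n]\setminus\{a,b\}})$. Since $\sin2\alpha\ne0$, all the $\tau_a$ equal one sign $\tau$.

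The function $\exp(-iH(y)+i\tau\alpha\chi_{[n]}(y)/2)$ is then multiplied by a constant sign whenever a given coordinate is flipped. It therefore equals $e^{i\lambda}\chi_T$ for some $\lambda$ and $T$. Hence $J=e^{i\lambda}Y_TJ^{\tau\alpha}$, and Theorem 2 is proved. ∎

### C. Lower Bound on Entanglement for Arbitrary $k$

Let a $k$-body gate admit a unanimous equilibrium. We may assume $\gamma_a<\pi/2$. If $\sin\gamma_a\le64^{1-k}$, then Eq. (5) and Lemma 2(a) give

$$I_2(F_a)\le(9/4096)^{k-1}<n/10,$$

contradicting Lemma 1. Lemma 1 also gives $s_\emptyset=0$, so Eq. (6) yields $1/n\le\ell_X\le2\operatorname{Var}F_a=2\sin^2\gamma_a$. This proves Theorem 3. ∎

## VI. Conclusion

The vanishing threshold of Hebdon and Koh depends on interactions of growing order. With commuting interactions of fixed order $k$, unanimous volunteering in a large group needs almost maximal entanglement when $k=2$, and the angle $\pi/2^{k-1}$ when $k\ge3$. In the second case no choice of couplings improves on their gate.

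The results have three restrictions. First, the interactions commute with the classical moves; a circuit of noncommuting two-qubit gates can implement any $J^\gamma$. Second, the strategies come from $\Theta$. If all unitaries were allowed, a player could apply $iY$ after their equilibrium move and abstain at no loss, in the manner of Ref. [2], so no unanimous equilibrium would exist. Third, the lower bounds say nothing about equilibria with a random set of volunteers.

We have not estimated $n_0(k)$, although Theorem 3 shows that it is at least of order $4^k$. It remains open whether $\Gamma_k(n)$ is within a constant factor of $\max\{2^{-k},n^{-1/2}\}$ for all $k$ and $n$.

## Appendix A: Proof of Lemma 1—Two Deviations

In a unanimous profile, $U_a$ commutes with the reduced state of qubit $a$. The Bloch vector $(s_\emptyset,0,c_\emptyset)$ of that state is nonzero, because $\gamma_a<\pi/2$. If $U_a=U(\theta_a,\phi)$, its rotation vector $(0,\sin\frac{\theta_a}2,\cos\frac{\theta_a}2\sin\phi)$ must be a multiple of the Bloch vector. Hence $\sin\frac{\theta_a}2=0$ and $U_a=\pm e^{i\phi Z}$, so Eq. (2) applies.

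The deviation $\theta=0$, $\delta=\pi/2$ has loss $\ell_Z$. The deviation $\theta=\pi$ has loss $\ell_X\sin^2\phi$, because its $Y$ term affects only the outcome $\{a\}$, where the loss is zero. Both losses must be at least $1/n$. So $\ell_Z,\ell_X\ge1/n$ and $\sin\phi\neq0$. The Bloch vector then lies along the $z$ axis, which means that $\mathbb EF_a$ is real.

For $0\le m\le n-1$ we have $n/(n-m)\le1+2m^2/n$. We also have $2n\le8(n-1)^2/n$. Therefore

$$
2\le n(\ell_X+\ell_Z)=\sum_S\frac{n\,|\hat F_a(S)|^2}{n-|S|}+2n|\hat F_a(\bar a)|^2\le1+\frac{10}nI_2(F_a).\qquad∎
$$

## Appendix B: Proof of Lemma 2—Moments of the Fourier Weight

For a phase $F$, let $F_{j,\pm}$ be its restrictions to $y_j=\pm1$, and put $D_jF=F_{j,+}\overline{F_{j,-}}$. If $F$ has degree $d\geq1$, then $D_jF$ has degree $d-1$. The operators $D_j$ commute, and

$$
\operatorname{Var}D_jF\le\|1-D_jF\|^2=4\operatorname{Inf}_jF\le4\operatorname{Var}F.\tag{B1}
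$$

We have $D_j(FG)=D_jF\,D_jG$, and $|1-zw|\le|1-z|+|1-w|$ when $|z|=|w|=1$. Hence, for phases $F$ and $G$,

$$
\sqrt{I_1(FG)}\le\sqrt{I_1(F)}+\sqrt{I_1(G)},\qquad I_1(\overline F)=I_1(F).\tag{B2}
$$

We use Bonami's inequality [20]: $\|T_\rho f\|_4\le\|f\|_2$ for every real function $f$ on the cube and $0\le\rho\le1/\sqrt3$. Here $T_\rho f(y)$ is the mean of $f$ after each coordinate of $y$ is independently kept with probability $\rho$ and otherwise resampled. The next lemma is an analogue, for phases, of the classical moment comparison for vector-valued polynomials (see Ref. [21]).

**Lemma 4.** *Let $f=\big(\sum_m\lambda_m|1-G_m|^2\big)^{1/2}$, where the sum is finite, $\lambda_m\ge0$, and each $G_m$ is a phase of degree $d$. Then $\|f\|_4\le8^d\|f\|_2$.*

*Proof.* The case $d=0$ is trivial. Otherwise give each coordinate an independent uniform colour in $[2d]$, and choose an independent uniform point $y'$. For $U\subseteq[2d]$, let $y[U]$ agree with $y$ on the coordinates whose colour is in $U$, and with $y'$ elsewhere.

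If $P$ has degree at most $d$, then $P(y[U])$ has degree at most $d$ in the indicator vector of $U$. Möbius inversion gives

$$
P(y)=\sum_{V\subseteq[2d],\,|V|\le d}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}P(y[U]).
$$

There are at most $4^d2^d=8^d$ terms. Exponentiating and using the triangle inequality, we obtain $f(y)\le\sum_{V,U}f(y[U])$.

Average over the colours and $y'$. Each term becomes $T_\rho f(y)$ with $\rho=|U|/(2d)\le1/2$. Taking $L^4$ norms and applying Bonami's inequality proves the claim. ∎

*Proof of Lemma 2.* The case $d=0$ is trivial, so let $d\geq1$. Write $y^i$ and $y^{ij}$ for $y$ with the indicated coordinates flipped. Then

$$
I_2(F)-I_1(F)=\frac1{16}\sum_{i\ne j}\mathbb E\,\big|F(y)-F(y^i)-F(y^j)+F(y^{ij})\big|^2.
$$

Write $F(y^i)=z_iF(y)$ and $F(y^{ij})=z_iz_jz_{ij}F(y)$. Here $z_i=(D_iF)^{\pm1}$ and $z_{ij}=(D_iD_jF)^{\pm1}$. The modulus in the sum equals $|(1-z_i)(1-z_j)+z_iz_j(z_{ij}-1)|$, so its square is at most

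$$2|1-D_iF|^2|1-D_jF|^2+2|1-D_iD_jF|^2.$$

Apply Lemma 4 to $f^2=\frac14\sum_j|1-D_jF|^2$, whose mean is $I_1(F)$. This gives

$$
I_2(F)\le I_1(F)+2\cdot8^{4(d-1)}I_1(F)^2+\frac12\sum_jI_1(D_jF).\tag{B3}
$$

(a) We use induction on $d$. Let $v=\operatorname{Var}F\le8^{-4d}$ and abbreviate $I_r=I_r(F)$. By Eq. (B1), the inductive hypothesis applies to each $D_jF$ and gives $\sum_jI_1(D_jF)\le4(3^{d-1}-1)I_1$. Thus

$$I_2\le(2\cdot3^{d-1}-1)I_1+2\cdot8^{4(d-1)}I_1^2.$$

By the Cauchy–Schwarz inequality,

$$I_1^2\le vI_2\le(2\cdot3^{d-1}-1)\,vI_1+I_1^2/2048.$$

Hence $I_1\le(3^d-1)v$. Substituting back gives $I_2\le(\frac23+\frac1{2048})9^dv\le9^dv$.

(b) We bound the last sum in Eq. (B3). By (a), the indices with $4\operatorname{Inf}_jF\le8^{-4(d-1)}$ contribute at most $4\cdot3^{d-1}I_1(F)$. There are at most $4\cdot8^{4(d-1)}I_1(F)$ other indices. For each of them, Eq. (B2) gives $I_1(D_jF)\le2I_1(F_{j,+})+2I_1(F_{j,-})\le4I_1(F)$. ∎

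## Appendix C: Proof of Lemma 3—The Sharp Cutoff

The proof has three steps. We first show that large influence passes to a quotient of lower degree. Induction then locates the cutoff and shows that phases of large influence near it are close to parity phases. Finally we turn closeness into equality.

### 1. Lowering the degree

For a set $M$ of coordinates and $u\in\{\pm1\}^M$, let $F_u(z)=F(u,z)$ be the restriction of $F$. If $F=e^{iP}$ has degree $d$, then $F_u\overline{F_{u'}}$ has degree $d-1$. Indeed, the monomials of $P$ that have degree $d$ in $z$ do not involve $u$, so they cancel. Given $\varepsilon>0$, call $u$ *typical* if $|\mathbb EF_u-\mathbb EF|\le\varepsilon$.

**Lemma 5.** *Let $d\ge1$, $0<\varepsilon\le8^{-4d}/4$ and $K>0$. There is a constant $C(\varepsilon,K)$ such that every phase $F$ of degree $d$ with $|\mathbb EF|\ge1/2$ and $I_1(F)>C(\varepsilon,K)$ satisfies one of the following.*

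*(i) $I_1(D_jF)>K$ for some $j$.*

*(ii) For some $M$, at most a fraction $\varepsilon$ of the assignments are atypical, and $I_1(F_u\overline{F_{u'}})>K$ for some typical $u,u'$.*

*Proof.* We assume that both fail and bound $I_1(F)$. Put $\beta=\varepsilon^3$ and $w_i=\sum_{S:\min S=i}|\hat F(S)|^2$, so that $\sum_iw_i\le1$. Call $M$ *light* if $\sum_{i\in M}w_i\le\beta$. For a light set,

$$\mathbb E_u|\mathbb EF_u-\mathbb EF|^2=\sum_{\emptyset\ne S\subseteq M}|\hat F(S)|^2\le\beta,$$

so at most a fraction $\varepsilon$ of the assignments are atypical. Fix a typical $u'$ and put

$$
f(u)^2=I_1(F_u\overline{F_{u'}})=\frac14\sum_{j\notin M}\mathbb E_z\big|1-D_jF(u,z)\overline{D_jF(u',z)}\big|^2.
$$

Since (ii) fails, $f(u)^2\le K$ for typical $u$. Lemma 4 applies to $f$, so

$$\mathbb Ef^2\le K+\sqrt\varepsilon\,\|f\|_4^2\le K+\tfrac12\mathbb Ef^2.$$

Thus $\mathbb Ef^2\le2K$. The variance in $u$ is at most the mean squared distance from any fixed value. Hence, for every light $M$,

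$$
\sum_{j\notin M}\ \sum_{S\cap M\ne\emptyset}|\widehat{D_jF}(S)|^2=\sum_{j\notin M}\mathbb E_z\operatorname{Var}_uD_jF(u,z)\le8K.\tag{C1}
$$

We now sum over all pairs $(j,S)$ with $j\notin S\neq\emptyset$. Call $i$ *heavy* if $w_i>\beta/2$. There are at most $2/\beta$ heavy indices. For each of them, the pairs with $i\in S$ contribute $\sum_j\operatorname{Inf}_i(D_jF)=I_1(D_iF)\le K$, since (i) fails.

For the other pairs, form $M$ by including each nonheavy index independently with probability $\beta/4$. Fix such a pair and an index $i\in S$. With probability at least $\beta/8$ we have $i\in M$ and $j\notin M$. Given this, Markov's inequality shows that $M\setminus\{i\}$ has weight at most $\beta/2$ with probability at least $1/2$, in which case $M$ is light. So with probability at least $\beta/16$, the set $M$ is light and the pair is counted in Eq. (C1). Averaging, and adding the heavy indices, we obtain

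$$\sum_j\operatorname{Var}D_jF\le K':=130K/\beta.$$

There is therefore a point $y_0$ with $\sum_j\|D_jF-D_jF(y_0)\|^2\le2K'$. Choose $t_j$ with $e^{2it_j}=D_jF(y_0)$, and put $\Lambda=\exp(i\sum_jt_jy_j)$ and $R=F\overline\Lambda$. By Eq. (B1), $I_1(R)\le K'/2$.

Let $\mu=I_1(\Lambda)$, which we may assume is positive. Under the weights $|\hat\Lambda(S)|^2$, the size $|S|$ is a sum of independent Bernoulli variables with total mean $\mu$. So $\Lambda$ has weight at most $4/\mu$ on $|S|\le\mu/2$, by Chebyshev's inequality. The phase $R$ has weight at most $K'/\mu$ on $|S|>\mu/2$, by Markov's inequality. Hence

$$\frac12\le|\mathbb EF|=\Big|\sum_S\hat R(S)\hat\Lambda(S)\Big|\le\frac{2+\sqrt{K'}}{\sqrt\mu}.$$

By Eq. (B2), $\sqrt{I_1(F)}\le\sqrt\mu+\sqrt{K'}\le4+3\sqrt{K'}$. ∎

### 2. Locating the cutoff

We now work with sequences of phases on cubes of varying dimension, and suppress the index. We write $F\approx G$ if $\|F-G\|\to0$.

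**Lemma 6.** *Let $d\ge1$, and let $F$ run through a sequence of phases of degree $d$ with $I_1(F)\to\infty$.*

*(a) $\limsup|\mathbb EF|\le\cos\alpha_d$.*

*(b) Suppose that $\mathbb EF\to\cos\alpha_d$. If $d=1$, suppose also that $\operatorname{Re}F\approx0$. Then along a subsequence $F\approx e^{i\alpha_d\sigma}$, where $\sigma=\pm\chi_S$ and $|S|\to\infty$.*

*Proof.* We use induction on $d$.

*Case 1: $d=1$.* Write $F=\exp(it_0+i\sum_jt_jy_j)$. Then $|\mathbb EF|^2=\prod_j\cos^2t_j\le e^{-I_1(F)}\to0$, which is (a).

If $\operatorname{Re}F\approx0$, then $F^2\approx-1$, so $\prod_j|\cos2t_j|\to1$. The sum of the squared distances of the $t_j$ from $\frac\pi2\mathbb Z$ therefore tends to zero. Rounding the $t_j$ gives $F=c\chi_S\Lambda$, with $c$ constant, $\Lambda\approx1$ and $I_1(\Lambda)\to0$. Now $c^2\to-1$, and $|S|\to\infty$ by Eq. (B2). So $F\approx\pm i\chi_S$, which is (b).

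*Case 2: $d\ge2$.* Put $\alpha=\alpha_d\le\pi/4$, and suppose that $\mathbb EF\to\cos\vartheta$ with $0\le\vartheta\le\alpha$. We show that $\vartheta=\alpha$ and that the conclusion of (b) holds. This also proves (a), after multiplying by constants and passing to a subsequence.

*Claim.* Let $F',F''$ be sequences of phases with $\mathbb E(F'+F'')\to2\cos\vartheta$. Suppose that $G=F'\overline{F''}$ has degree $d-1$ and that $I_1(G)\to\infty$. Then $\vartheta=\alpha$ and $F'+F''\approx2\cos\alpha$. Moreover, along a subsequence, $F'\approx e^{i\alpha\sigma}$ and $F''\approx e^{-i\alpha\sigma}$, with $\sigma=\pm\chi_S$ and $|S|\to\infty$.

To prove the claim, expand

$$0\le\|F'+F''-2\cos\vartheta\|^2=2(\operatorname{Re}\mathbb EG-\cos2\vartheta)+o(1).$$

By induction, $\limsup|\mathbb EG|\le\cos2\alpha\le\cos2\vartheta$. Hence $\vartheta=\alpha$, $\mathbb EG\to\cos2\alpha$, and $F'+F''\approx2\cos\alpha$. Since $|F'+F''|^2=2+2\operatorname{Re}G$, we also have $\operatorname{Re}G\approx\cos2\alpha$. Part (b) for degree $d-1$ now gives $G\approx e^{2i\alpha\sigma}$ along a subsequence. Therefore

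$$2\cos\alpha\approx F''(1+G)\approx2\cos\alpha\;F''e^{i\alpha\sigma}.$$

So $F''\approx e^{-i\alpha\sigma}$ and $F'=GF''\approx e^{i\alpha\sigma}$, which proves the claim.

Suppose first that $\max_jI_1(D_jF)$ is unbounded. Along a subsequence, the claim applies to $F'=F_{j,+}$ and $F''=F_{j,-}$ for a maximizing $j$. It gives $\vartheta=\alpha$ and $F\approx e^{i\alpha y_j\sigma}$, as required.

Suppose instead that $\max_jI_1(D_jF)$ is bounded. We derive a contradiction. Since $I_1(F)\to\infty$ and eventually $|\mathbb EF|\geq1/2$, we may apply Lemma 5 with $\varepsilon\to0$ and $K\to\infty$ sufficiently slowly. Eventually alternative (ii) holds. By the claim, along a subsequence,

$$F_u\approx e^{i\alpha\sigma},\qquad F_{u'}\approx e^{-i\alpha\sigma},\qquad\sigma=\pm\chi_S,\quad|S|\to\infty.$$

Let $u''$ be the typical assignment for which $F_{u''}$ is farthest from the set $\{e^{i\alpha\sigma},e^{-i\alpha\sigma}\}$. By Eq. (B2), some $u^*\in\{u,u'\}$ has $I_1(F_{u''}\overline{F_{u^*}})\ge K/4$. The claim gives

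$$F_{u''}\approx2\cos\alpha-F_{u^*}\approx e^{\pm i\alpha\sigma}.$$

So all typical restrictions are uniformly close to that set. The fraction of atypical assignments tends to zero. Hence there is a function $\tau:\{\pm1\}^M\to\{\pm1\}$ with $F(x,z)\approx\exp(i\alpha\tau(x)\sigma(z))$. For $j\in S$ it follows that

$$D_jF\approx\cos2\alpha\pm i\sin2\alpha\;\tau(x)\chi_{S\setminus\{j\}}(z).$$

The right side has Fourier weight $\sin^22\alpha>0$ on sets of size at least $|S|-1$. Thus $I_1(D_jF)\to\infty$, a contradiction. ∎

### 3. From closeness to equality

Above its degree, the Fourier coefficients of a nearly constant phase are of second order in the distance from a constant.

**Lemma 7.** *If $R$ is a phase of degree $d$, $|S|>d$ and $j\in S$, then*

$$|\hat R(S)|\le\eta_d\sqrt{\operatorname{Var}R\cdot\operatorname{Inf}_jR},\qquad\eta_d=\sqrt2\,(2^d-1).$$

*Proof.* For $d=0$ the coefficient vanishes. For $d\ge1$, put $G=D_jR$, $v=\operatorname{Var}R$ and $S'=S\setminus\{j\}\ne\emptyset$. Since $R_{j,+}-R_{j,-}=R_{j,-}(G-1)$,

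$$
\hat R(S)=\tfrac12(\mathbb ER)\,\hat G(S')+\tfrac12\mathbb E\big[\chi_{S'}(R_{j,-}-\mathbb ER)(G-1)\big].
$$

We have $\|R_{j,-}-\mathbb ER\|^2\le2v$. By Eq. (B1), the second term therefore has modulus at most $\sqrt{2v\operatorname{Inf}_jR}$. By induction and Eq. (B1),

$$|\hat G(S')|\le\eta_{d-1}\operatorname{Var}G\le4\eta_{d-1}\sqrt{v\operatorname{Inf}_jR}.$$

The result follows from $\eta_d=2\eta_{d-1}+\sqrt2$. ∎

*Proof of Lemma 3.* Put $\alpha=\alpha_d$. If the lemma fails, there is a sequence of phases of degree $d$ with $|\mathbb EF|\ge\cos\alpha$ and $I_1(F)\to\infty$, none of which has the stated form. Multiply each by a constant so that $\mathbb EF>0$. By Lemma 6, $\mathbb EF\to\cos\alpha$, and along a subsequence

$$F=e^{\pm i\alpha\chi_S}R,\qquad R\approx1,\qquad|S|\to\infty.$$

By Eq. (3), $R$ is a phase of degree $d$. Its variance $v$ tends to zero, so eventually $I_1(R)\le3^dv$ by Lemma 2(a). Some $j\in S$ then has $\operatorname{Inf}_jR\le3^dv/|S|$. Lemma 7 gives

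$$
\cos\alpha\le|\mathbb EF|=\big|\cos\alpha\;\mathbb ER\pm i\sin\alpha\;\hat R(S)\big|\le\Big(1-\frac v2\Big)\cos\alpha+\frac{\eta_d\,3^{d/2}}{\sqrt{|S|}}\,v.
$$

For large $|S|$ this forces $v=0$. Then $R$ is constant and $F$ has the stated form, a contradiction. ∎
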